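# Which Tradeoffs Between Bandwidth and Rounds Are Possible for Locally Checkable Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivetti asked how the round complexity of a problem in the CONGEST model can depend on the message size $B$. We study this question for locally checkable labelings (LCLs) with inputs, on general graphs of bounded degree.

Up to polylogarithmic factors, every such problem obeys four constraints. More bandwidth never hurts. The speedup is at most linear in the bandwidth. The complexity is at most $n/B$ plus the LOCAL complexity. Randomness does not help when $B=\infty$.

We prove a converse. Every efficiently computable pair of curves obeying these constraints is the pair of deterministic and randomized complexities of a single LCL, for all bandwidths at once, up to polylogarithmic factors in the number of rounds and in the number of nodes. In particular, for every rational $0<\alpha<1$ there is an LCL of polylogarithmic LOCAL complexity that takes $\widetilde\Theta(n^\alpha)$ rounds for every $B\le n^{1-\alpha}$. There is also an LCL that takes polylogarithmically many rounds with randomness, and $\widetilde\Theta(n/B)$ rounds without it, for every $B\le n$.

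## 1 Introduction

### 1.1 Context

Most distributed algorithms are analyzed either with messages of $O(\log n)$ bits (CONGEST) or with unbounded messages (LOCAL). Olivetti [18] proposed to treat the round complexity as a function of the bandwidth $B$, and identified three behaviors.

- Unweighted all pairs shortest paths is *bandwidth efficient*: apart from the diameter term, its complexity scales as $1/B$.
- Minimum spanning tree is *bandwidth sensitive*: it scales as $1/\sqrt B$.
- A pointer chasing problem, $Distance_k$, is *bandwidth insensitive*: on suitable networks it takes $\Theta(k)$ rounds until $B$ reaches about $n/k^3$.

These examples raise the question of which tradeoffs exist at all. How long can a problem remain insensitive? Can bandwidth help, stop helping, and then help again? Can the answer depend on randomness?

Questions of this kind are usually asked for LCLs, the problems specified by finitely many allowed neighborhoods [16]. For LCLs there is a reason to expect restrictions. A bandwidth lower bound usually relies on a narrow cut, and then the correctness of a solution must be certified by the few labels on that cut. For example, the natural certificate for chasing $k$ pointers lists all of them, and a cut wide enough to carry this list is much less of a bottleneck. One might therefore expect that an LCL which is slow because of congestion always benefits from polynomially more bandwidth. We show that this is false.

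### 1.2 Our Results

Let $T^{\rm det}_\Pi(n,B)$ and $T^{\rm rand}_\Pi(n,B)$ be the deterministic and randomized round complexities of $\Pi$ on graphs with at most $n$ nodes, with $B$-bit messages.

Consider a real function $F(n,B)$ with $1\le F(n,B)\le n$, and write $F(n,\infty)=\inf_B F(n,B)$. We call $F$ *admissible* if:

- **(A1)** $F$ is non-decreasing in $n$ and non-increasing in $B$;
- **(A2)** $B\cdot F(n,B)$ is non-decreasing in $B$;
- **(A3)** $F(n,B)\le\max\{n/B,\,F(n,\infty)\}$.

A pair $(F^{\rm det},F^{\rm rand})$ is *admissible* if both functions are, and:

- **(A4)** $F^{\rm rand}\le F^{\rm det}$, and $F^{\rm rand}(n,\infty)=F^{\rm det}(n,\infty)$.

Standard tools show that these constraints are necessary.

**Theorem 1.** *For every LCL $\Pi$ that has a solution on every input, there is an admissible pair such that $T^\omega_\Pi$ and $F^\omega$ agree within a factor $\operatorname{polylog} n$, for all $B$ and both $\omega\in\{\rm det,rand\}$.*

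A converse needs some effectiveness assumption, since there are only countably many LCLs. Call $F$ *constructible* if, given $h\ge1$ and $0\le j\le h$, one can compute in time $\operatorname{poly}(h)$ an integer $f(h,j)\ge0$ with
$$F(2^h,2^j)/4\le 2^{f(h,j)}\le F(2^h,2^j).$$
The following is our main result.

**Theorem 2.** *Let $(F^{\rm det},F^{\rm rand})$ be an admissible pair of constructible functions. There are a constant $c$ and an LCL $\Pi$, solvable on all input-labeled graphs of maximum degree 5, such that*
$$\frac{F^\omega(\lfloor n/\log^c n\rfloor,B)}{\log^c n}\ \le\ T^\omega_\Pi(n,B)\ \le\ F^\omega(n,B)\log^c n$$
*for both $\omega\in\{\rm det,rand\}$, all sufficiently large $n$, and all $1\le B\le\infty$. The randomized lower bound holds even with shared randomness and error probability $1/3$.*

The theorem is easiest to read in terms of exponents. A *profile* is a continuous function $\tau:[0,1]\to[0,1]$ whose graph consists of finitely many segments with rational endpoints and slopes in $[-1,0]$, and which satisfies $\tau(\beta)\le\max\{1-\beta,\tau(1)\}$.

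**Corollary 3.** *Let $\tau^{\rm rand}\le\tau^{\rm det}$ be profiles with $\tau^{\rm rand}(1)=\tau^{\rm det}(1)$. There is an LCL with $T^\omega_\Pi(n,B)=\widetilde\Theta(n^{\tau^\omega(\beta)})$ for both $\omega$ and all $B=n^\beta$ between $1$ and $n$.*

Here are four consequences. In each of them $\tau(1)=0$, so the LOCAL complexity is polylogarithmic.

- **Insensitivity over the largest possible range.** For rational $0<\alpha<1$, take $\tau(\beta)=\min\{\alpha,1-\beta\}$. The LCL takes $\widetilde\Theta(n^\alpha)$ rounds for every $B\le n^{1-\alpha}$. By Theorem 1, no LCL of polylogarithmic LOCAL complexity has a polynomially longer plateau at this height.
- **Every rational speedup exponent.** For rational $0<\sigma\le1$, take $\tau(\beta)=\sigma(1-\beta)$. The complexity is $\widetilde\Theta((n/B)^\sigma)$.
- **Alternating behaviors.** The slopes of $\tau$ can be chosen freely. A single LCL can thus switch between efficient, sensitive and insensitive any prescribed finite number of times as $B$ grows.
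- **No general derandomization with limited bandwidth.** Take $\tau^{\rm rand}=0$ and $\tau^{\rm det}(\beta)=1-\beta$. The polylogarithmic derandomization of LCLs in the LOCAL model [11, 20] then fails at every bandwidth $B\le n^{1-\epsilon}$.

The proof has two main steps. We first build a two-party search problem with three properties: a solution always exists, solutions can be checked in polylogarithmic time, and finding one takes about $k$ rounds unless the players exchange as many bits as they hold, up to polylogarithmic factors. We then turn this problem into an LCL. This gives curves of the form $\min\{k,M/B\}$, and every admissible curve is an upper envelope of such curves and of the LOCAL complexity.

## 2 Related Work

Lower bounds with explicit dependence on $B$ were proved for many global problems by Das Sarma et al. [9]. Algorithms for large $B$ were given by Olivetti [18] and Elkin [10]. The bound for $Distance_k$ rests on the pointer chasing bound of Nisan and Wigderson [17]. The sharper $\Omega(n/k+k)$ bound of Mao, Yang and Zhang [14] extends the insensitive range to about $n/k^2$, which is still empty for $k\gg\sqrt n$. We reach $n/k$ for $k=n^\alpha$, and we do so with an LCL.

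The LOCAL complexities of LCLs are known to form a rich hierarchy [2, 4]. Balliu, Censor-Hillel, Maus, Olivetti and Suomela [3] proved that CONGEST and LOCAL complexities of LCLs coincide on trees. On general graphs they constructed an LCL with LOCAL complexity $O(\log n)$ and CONGEST complexity $\Omega(\sqrt n/\log^2 n)$. This is the closest earlier result. They asked whether the gap can be $O(\log n)$ versus $\Omega(n)$. The profile $1-\beta$ gives such a gap up to polylogarithmic factors on both sides. As in their work, we avoid promises on the input by allowing nodes to point to structural errors. Encoding machine computations in LCLs goes back to Naor and Stockmeyer [16].

Abboud, Censor-Hillel, Khoury and Paz [1] separated deterministic from randomized CONGEST for a global problem. They also proposed looking for a CONGEST analogue of the LCL hierarchy.

Tradeoffs between rounds and communication for search problems with short certificates were studied by de Rezende, Nordström and Vinyals [19] through round-preserving lifting. We use the lifting theorem of Chattopadhyay et al. [7].

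Proofs of sequential work are due to Mahmoody, Moran and Vadhan [13]. The tree labeling in Section 5, and the outline of its analysis, are those of Cohen and Pietrzak [8]. Bitansky and Gerichter [5] showed that local search is hard to parallelize relative to a random oracle. The oracles in these works are far too large to be stored in our network. We replace the oracle by a table that is only polylogarithmically larger than the adversary's query budget. The idea of limiting the number of oracle values that an adversary can determine comes from the domain extension of Maurer and Tessaro [15]. To separate the two curves we use Korten's Lossy Code problem [12].

## 3 Model and Definitions

The network is a connected simple graph with at most $n$ nodes, where $n\ge2$. Nodes know $n$ and have distinct identifiers from a fixed polynomial range. In a round of CONGEST$_B$, a node sends $B$ bits to each neighbor. Here $B$ is a positive integer, or $\infty$ for the LOCAL model. Randomized algorithms use private coins and fail with probability at most $1/n^2$. Round complexities are at least 1 by convention. Logarithms are to base 2, and $\widetilde\Theta$ hides factors polylogarithmic in $n$.

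An LCL consists of a degree bound, finite sets of input and output labels for nodes and half-edges, and a finite list of allowed labeled neighborhoods of constant radius. A labeling is a solution if every node's neighborhood is in the list.

A *parallel decision tree* reads its input in rounds. In each round it queries a set of bits, chosen from the earlier answers. Its number of queries is the total over all rounds.

Let $S$ be a search problem on $z\in\{0,1\}^N$. In its *lift* with block length $b$, Alice holds $X\in(\{0,1\}^b)^N$ and Bob holds $Y\in(\{0,1\}^b)^N$. They must solve $S$ on the input $z_i=\langle X_i,Y_i\rangle \bmod 2$. A round of a protocol is one message, and the transcript must determine the output.

We use three published results.

**Theorem 4** (Derandomization [11, 20])**.** *For every LCL, $T^{\rm det}_\Pi(n,\infty)\le T^{\rm rand}_\Pi(n,\infty)\cdot\operatorname{polylog} n$.*

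**Theorem 5** (Extractors [6, Theorem 1.5])**.** *For $m\ge2h$ there is a function $E:\{0,1\}^m\times[s]\to\{0,1\}^h$, with $s=\operatorname{poly}(m)$ and uniformly computable in time $\operatorname{poly}(m)$, that has the following property. If $x$ is uniform on a set of at least $4^h$ strings and $i$ is independently uniform in $[s]$, then $E(x,i)$ is within statistical distance $1/4$ of uniform.*

**Theorem 6** (Lifting [7, Sections 4 and 5], for the inner product gadget)**.** *There is a constant $c_0$ such that the following holds for $N\ge2$ and $b\ge c_0\log N$. Suppose that a protocol solves the lift of $S$ with $r$ rounds and $C\le2bN$ bits. Then a parallel decision tree solves $S$ with $r$ rounds and at most $c_0(C+1)$ queries. A deterministic protocol gives a deterministic tree. A public-coin protocol with error $\epsilon$ gives a randomized tree with error at most $\epsilon+2^{-b/c_0}$.*

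## 4 Necessity of the Constraints

This section proves Theorem 1. We start with a standard pipelining argument.

**Lemma 7.** *In a graph of bounded degree, all nodes can learn their radius-$\ell$ neighborhoods in $O((\ell+\lceil n/B\rceil)\log n)$ rounds.*

*Proof.* Each node forms a packet of $O(\log n)$ bits with its identifier, its input and the identifiers of its neighbors. We proceed in phases of $O(\log n)$ rounds. In each phase, a node forwards to all neighbors $B$ packets that it knows and has not yet forwarded, or all of them if there are fewer.

Let $v$ be at distance $\delta$ from the origin of a packet $p$. We claim that after $\delta+i$ phases, $v$ has forwarded $p$ or at least $iB$ packets. We use induction on $\delta+i$, the case $i=0$ being trivial.

Suppose that $v$ has not forwarded $p$ before phase $\delta+i$. Then it has already forwarded at least $(i-1)B$ packets. Moreover, it knows $p$ or at least $iB$ packets. This is clear if $\delta=0$, and otherwise follows from the claim for a neighbor closer to the origin. In both cases the claim holds after this phase. Taking $i=\lceil n/B\rceil$ proves the lemma. ∎

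*Proof of Theorem 1.* Let $\ell(n)=T^{\rm det}_\Pi(n,\infty)\le n$. Put $t^{\rm det}=T^{\rm det}_\Pi$ and $t^{\rm rand}=\max\{T^{\rm rand}_\Pi,\ell\}$. Then $\ell\le t^{\rm rand}\le t^{\rm det}$. By Theorem 4, $t^{\rm rand}$ is within a polylogarithmic factor of $T_\Pi^{\rm rand}$.

Both functions $t^\omega$ satisfy (A1). By splitting long messages, and by Lemma 7, respectively,
$$t^\omega(n,B)\le2\max\{1,B'/B\}\,t^\omega(n,B'),\qquad t^\omega(n,B)\le O(\log n)\max\{n/B,\ell(n)\}.$$
Define
$$F^\omega(n,B)=\min\Big\{\max\{n/B,\ell(n)\},\ \inf_{B'\ge1}\max\{1,B'/B\}\,t^\omega(n,B')\Big\}.$$
The two inequalities give $t^\omega\le O(\log n)F^\omega$, and the choice $B'=B$ gives $F^\omega\le t^\omega$.

Every function under the minimum and the infimum satisfies (A1) and (A2) and is at least $\ell(n)$. Hence the same holds for $F^\omega$. The first term now shows that $F^\omega\le n$, that $F^\omega(n,\infty)=\ell(n)$, and that (A3) holds. Together with $t^{\rm rand}\le t^{\rm det}$, this also gives (A4). ∎

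## 5 Sequential Work

Here we define the search problems behind Theorem 2. Their parameters are integers $h\ge4$, $1\le a\le h$ and $0\le d\le h$. Ignoring factors $\operatorname{poly}(h)$, the input has size $2^a$, and $2^d$ rounds are needed unless a comparable part of it is read.

**The hash function.** A *word* is a string of $\lambda=3h^2$ bits. A *record* is a list of at most $h$ words. We encode records injectively by strings of $m=h(\lambda+1)$ bits. Let $E$ be the extractor of Theorem 5, with its output truncated to $a$ bits.

A *table* has one row for each $u\in\{0,1\}^a$. Row $u$ lists the coefficients of $s$ affine maps $A_{u,1},\dots,A_{u,s}:\mathbb F_2^m\to\mathbb F_2^\lambda$. The table defines a function from records to words:
$$H(x)=\bigoplus_{i=1}^s A_{E(x,i),\,i}(x).$$

**Proofs.** View $v\in\{0,1\}^d$ as a leaf of the complete binary tree of depth $d$. An *opening of $v$ for a word $\phi$* is a sequence of records $x_0,\dots,x_d$ such that:

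1. $H(x_0)=\phi$;
2. for $i<d$, the record $x_i$ is a pair $(y_{i,0},y_{i,1})$, and $H(x_{i+1})=y_{i,v_{i+1}}$;
3. $x_d$ lists, in order, the words $y_{i,0}$ for those $i<d$ with $v_{i+1}=1$.

Write $(\phi)$ for the record consisting of the single word $\phi$. Split $H((\phi))$ into $3h$ blocks of $h$ bits, and keep the first $d$ bits of each block. These $3h$ leaves are the *challenges* of $\phi$. A *proof* consists of a word $\phi$ and an opening for $\phi$ of each of its challenges. A proof can be verified in time $\operatorname{poly}(h)$, given random access to the table.

Every table has a proof. Label the nodes of the binary tree in post-order. An internal node gets $H$ of the pair of labels of its children. A leaf gets $H$ of the list of labels of the left siblings of the nodes on its path from the root. With $\phi$ the label of the root, these labels give an opening of every leaf. Thus a proof can be found by reading $2^d\operatorname{poly}(h)$ bits.

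**Lemma 8.** *Let $w=s(3h(h+1)+1)$. A randomized parallel decision tree with $r\le2^{d-1}$ rounds and at most $2^{a-1}-w$ queries finds a proof for a uniformly random table with probability at most $1/10$.*

*Proof.* By averaging, we may assume that the tree is deterministic. We let every query reveal its entire row. We also add a round $r+1$ that reveals all rows needed to evaluate $H$ on the records in the output and on $(\phi)$. This costs at most $w$ rows, so at most half of the rows are ever revealed.

Let $S_t$ be the set of rows revealed in the first $t$ rounds. Let $K_t$ be the set of records $x$ with $E(x,i)\in S_t$ for all $i$. In particular $K_0=\emptyset$. Call the records of $K_{r+1}$ *known*, and let $t(x)$ be the least $t$ with $x\in K_t$. We always have
$$|K_{r+1}|<4^h. \tag{1}$$
Otherwise $E$ would map the uniform distribution on $K_{r+1}$ into a set of density at most $1/2$, contradicting Theorem 5.

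Condition on all answers before round $t$. This determines $K_t$ and the values of $H$ on $K_{t-1}$. The rows outside $S_{t-1}$ remain independent and uniform.

Let $x\in K_t\setminus K_{t-1}$. Some map $A=A_{E(x,i),i}$ lies outside the rows $S_{t-1}$, so $H(x)$ is uniform. For any record $x'\ne x$, the contribution of $A$ to $H(x)\oplus H(x')$ is either $A(x)$ or $A(x)\oplus A(x')$. Both are uniform, so $H(x)\oplus H(x')$ is uniform too.

For each such $x$ we consider three bad events.

- *Collision:* $H(x)=H(x')$ for some $x'\in K_t\setminus\{x\}$. The conditional probability is at most $4^h2^{-\lambda}$.
- *Prediction:* $H(x)$ is one of the words of some $x'\in K_t$. The conditional probability is at most $h4^h2^{-\lambda}$.
- *Easy challenges:* $x=(\phi)$ for some $\phi$, the set $O_t(\phi)$ of leaves that have an opening for $\phi$ contained in $K_{t-1}$ has size at most $2^{d-1}$, and all challenges of $\phi$ lie in $O_t(\phi)$. The conditioning determines $O_t(\phi)$, so the conditional probability is at most $2^{-3h}$.

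We sum over $x$ and $t$, take expectations, and use (1). Some bad event occurs with probability at most
$$4^h\big((h+1)4^h2^{-3h^2}+2^{-3h}\big)\le1/10.$$

Suppose that none occurs. Then $H$ is injective on known records, and for known records $x,x'$,
$$H(x)\text{ is a word of }x'\ \Longrightarrow\ t(x)<t(x'). \tag{2}$$
Assume that the output is a proof with word $\phi$, and put $t=t((\phi))$. All its records are known. By (2), each of its openings satisfies $t>t(x_0)>\dots>t(x_d)$. So all challenges lie in $O_t(\phi)$. We reach a contradiction by showing that $|O_t(\phi)|\le2^{d-1}$.

Fix an opening contained in $K_{t-1}$ for each leaf of $O_t(\phi)$. Consider two such leaves $v<v'$ in lexicographic order, with openings $(x_l)$ and $(x'_l)$. Let $i$ be the length of their common prefix. Injectivity gives, successively, $x_0=x'_0,\dots,x_i=x'_i$.

Write $x_i=(y_0,y_1)$. Since $v_{i+1}=0$, we have $H(x_{i+1})=y_0$. Since $v'_{i+1}=1$, the word $y_0$ occurs in $x'_d$. By (2),
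$$t(x_d)\le t(x_{i+1})<t(x'_d).$$
Different leaves therefore have different values $t(x_d)\in\{1,\dots,t-1\}$. Hence $|O_t(\phi)|\le t-1\le r\le2^{d-1}$. ∎

**Two search problems.** An input $z$ consists of a table and of the lists of values of two functions,
$$\mathit{enc}:\{0,1\}^{a+1}\to\{0,1\}^a,\qquad \mathit{dec}:\{0,1\}^a\to\{0,1\}^{a+1}.$$
Its length $N$ satisfies $2^a\le N\le2^a\operatorname{poly}(h)$. A *witness* is a string $u$ with $\mathit{dec}(\mathit{enc}(u))\ne u$. At least half of all strings $u$ are witnesses, because $\mathit{dec}$ takes at most $2^a$ values.

- A solution of $Seq^{\rm rand}(h,a,d)$ is a proof for the table.
- A solution of $Seq^{\rm det}(h,a,d)$ is a proof for the table or a witness.

The superscript names the kind of algorithm for which the problem is hard. We lift both problems with a block length $b=\Theta(h)$, large enough for Theorem 6.

**Lemma 9.** *There is a constant $c_1$ such that the following holds for large $h$. Consider a deterministic protocol for the lift of $Seq^{\rm det}$, or a public-coin protocol with error at most $1/3$ for the lift of $Seq^{\rm rand}$. If it uses $r$ rounds and $C\ge1$ bits, then $r\ge2^{d-1}$ or $C\ge2^a/h^{c_1}$.*

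*Proof.* Suppose that both inequalities fail. Then $2^a>h^{c_1}$. For $c_1$ large enough, Theorem 6 gives a parallel decision tree with at most $2^{d-1}$ rounds and at most $2^{a-1}-w$ queries.

In the randomized case, the tree finds a proof with probability $2/3-o(1)$ on every table. This contradicts Lemma 8.

In the deterministic case, we answer the queries to $\mathit{enc}$ and $\mathit{dec}$ ourselves. We maintain a matching between $\{0,1\}^{a+1}$ and $\{0,1\}^a$, where a matched pair $(u,u')$ means $\mathit{enc}(u)=u'$ and $\mathit{dec}(u')=u$. When a bit of the value at an unmatched argument is queried, we match that argument to the first unmatched string on the other side. There are at most $2^{a-1}$ queries, so such a string exists.

The tree cannot output a witness $u$. Indeed, we could match $u$ as well, if necessary, and extend the functions arbitrarily, making this output wrong. So the tree outputs a proof on every table, again contradicting Lemma 8. ∎

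## 6 The Problem $\Pi$

Fix a pair as in Theorem 2, and let $f^{\rm det},f^{\rm rand}$ be the functions given by constructibility. We now define the LCL. Its input describes a sequence of copies of a tree-shaped memory. Its output describes an accepting computation of a nondeterministic machine, with one step on each copy.

**Inputs.** Every node has a *data bit* and a *beacon bit*. Every half-edge has one of the labels left, right, tape, next, up, prev.

An edge $uv$ is a *$\sigma$-pointer*, written $\sigma(u)=v$, in two cases:

- it has label $\sigma\in\{\text{left},\text{right},\text{tape}\}$ at $u$ and label up at $v$;
- it has label $\sigma=\text{next}$ at $u$ and label prev at $v$.

In both cases we require that neither label is repeated at its node. Other edges are ignored. Pointers of the first case are *tree pointers*, and for them $u$ is the *parent* of $v$. Each node has at most one parent, and next is injective.

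A *root* is a node without a parent. Its descendants form a tree, called its *sheet*. A node of a sheet has a unique *address*, the sequence of pointers leading to it from the root. The *memory* consists of the addresses in $\{\text{left},\text{right}\}^*$, and the *tape* of those in $\{\text{tape}\}^*$. The root belongs to both.

A *source* is a root that is not of the form $\text{next}(u)$. For a source $\rho_1$, put $\rho_{t+1}=\text{next}(\rho_t)$ for as long as this node exists and is a root. We call the sheet of $\rho_t$ *sheet $t$* of this source. All these sheets, over all sources and all $t$, are pairwise disjoint.

The *shape* of a node consists of its data bit, whether it is a root, and which tree pointers leave it. A node $v$ is *sound* if:

- $\text{next}(v)$ exists and has the same shape as $v$;
- when $v=\sigma(u)$ for a tree pointer $\sigma$, the node $\text{next}(u)$ exists and $\text{next}(v)=\sigma(\text{next}(u))$.

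Otherwise $v$ is *faulty*. This depends only on a neighborhood of constant radius. Induction on the length of an address gives the following fact.

$(*)$ *Let $U$ be a nonempty prefix-closed set of addresses, all present and sound in sheet $t$. Then sheet $t+1$ exists, and* next *maps these nodes to nodes of sheet $t+1$ with the same addresses and shapes.*

**The machine.** The machine has a finite control and two heads, both initially at the root. Head 1 moves along the tape, where it reads and writes work symbols, initially blank. Head 2 moves in the memory. A head sees the shape and the beacon bit of its node. Step $t$ takes place on sheet $t$, with head positions and work symbols carried over by address.

An *instruction* specifies a starting state, what the heads see, an ending state, the symbol written, and the two moves. The initial state is never re-entered, and no instruction starts in the accepting state. If the machine needs a node that is missing, it accepts. It *rejects* by having no applicable instruction.

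The program below uses two constants, $c_2$ and $h_0$.

1. In the first step, guess a bit $g$ and store it in the finite control.
2. Walk down the memory, guessing left or right, until reaching a node that lacks one of these two pointers. Let $h$ be its depth. If $h<h_0$, accept. Otherwise treat the data bits at depth $h$, from left to right, as a string of length $2^h$.
3. Read a mode $\omega\in\{\rm det,rand\}$ from the first bit. Let $j$ be the number of ones among the next $h$ bits. Compute
$$d=f^\omega(h,j),\qquad a=\min\{d+j,h\}-\lceil c_2\log h\rceil,\qquad L=2^{f^{\rm det}(h,h)}.$$
4. If $a\ge1$, let $X$ be the next $bN$ bits, and let $Y$ be the first $bN$ bits of the second half of the string. Guess a solution of the lift of $Seq^\omega(h,a,d)$ on $(X,Y)$. Verify it, and reject if it is wrong.
5. Return head 2 to the root. Count to $L$ in binary, using at least $L$ steps. Then accept if the beacon bit of the current root is $g$, and reject otherwise.

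We choose $c_2$ and $h_0\ge4$ so that $h+1+bN\le2^{h-1}$ whenever $h\ge h_0$ and $a\ge1$. This is possible because $bN\le2^a\operatorname{poly}(h)$. Apart from the storage of $g$, neither $g$ nor the beacon bits affect the computation before the final comparison.

The states used after head 2 returns to the root in item 5 are called *offline*. In these states head 2 never moves.

There is a polynomial $P=P(h)$ with the following property. Every computation that finds depth $h$ uses fewer than $P$ tape cells, is offline or has stopped before step $P$, and makes at most $Q-2$ steps, where $Q=P(L+1)$. Here we use constructibility and the efficient verification of solutions.

**Outputs.** For every non-accepting state $q$ we add a special instruction $\text{abort}_q$, which starts in $q$ and ends in the accepting state.

A node is either *idle* or *active*. An active node outputs an instruction, a work symbol, and three marks
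$$\mu_1,\mu_2,\mu_3\in\{\text{none},\text{here},\text{left},\text{right},\text{tape}\}.$$
The first two marks trace paths to the heads. The third traces a path to a faulty node. The constraints are as follows.

- **(L1)** Every source is active, and its instruction starts in the initial state. The parent of an active node is active and has the same instruction.
- **(L2)** An active root has $\mu_1,\mu_2\ne\text{none}$. If its instruction is $\text{abort}_q$, then $\mu_3\ne\text{none}$; if moreover $q$ is offline, then $\mu_3\in\{\text{here},\text{tape}\}$. If $\mu_i(v)$ is a pointer $\sigma$, then $\sigma(v)$ exists, is active, and has $\mu_i\ne\text{none}$. A node with $\mu_3=\text{here}$ is faulty.
- **(L3)** If $\mu_i(v)=\text{here}$ for $i\in\{1,2\}$ and the instruction of $v$ is not an abort, then what head $i$ would see at $v$ agrees with that instruction.
- **(L4)** If the instruction of an active node starts in the initial state, then its work symbol is blank, and it has $\mu_1=\text{here}$ or $\mu_2=\text{here}$ only if it is a root.
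- **(L5)** Every other active node $v$ equals $\text{next}(u)$ for an active node $u$. The instruction $I$ of $u$ is not an abort, and ends in the state in which the instruction of $v$ starts. The work symbol of $v$ is the one written by $I$ if $\mu_1(u)=\text{here}$, and is that of $u$ otherwise. If $\mu_i(v)=\text{here}$ for $i\in\{1,2\}$, then the move of head $i$ in $I$ leads to $u$ from an active node with $\mu_i=\text{here}$.
- **(L6)** If the instruction of an active root $v$ ends in a non-accepting state $q$, then $\text{next}(v)$ exists, is active, and has an instruction starting in $q$.

There are finitely many labels and all constraints have constant radius. This defines the LCL $\Pi$ on graphs of maximum degree 5.

## 7 Upper Bound

We now solve $\Pi$ on arbitrary inputs.

**Lemma 10.** *For both $\omega$ and all $B$, we have $T^\omega_\Pi(n,B)\le F^\omega(n,B)\operatorname{polylog} n$.*

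*Proof.* In $O(\log n)$ rounds, each node finds its pointers and determines whether it is faulty. After this, each source works only within its own sheets. Different sources therefore cause no congestion and no conflicting outputs. Nodes that receive no label by the final deadline output idle. We describe the algorithm for one source.

*Choosing the guesses.* The source finds a shallowest memory node of sheet 1 that lacks a left or right pointer. Let $h$ be its depth. The memory is complete down to depth $h$, so $2^h\le n$, and the search takes $\operatorname{polylog} n$ rounds. The walk in item 2 will go to this node.

Any data bit at depth $h$ can be fetched in $\operatorname{poly}(h)$ rounds, even with $B=1$. If $h\ge h_0$, the source reads the mode, which we call $\omega'$ here, and the number $j$. If also $a\ge1$, it finds a proof in the faster of two ways.

- It runs the post-order labeling of Section 5, fetching bits as needed. This takes $2^d\operatorname{poly}(h)$ rounds.
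- It collects $X$ and $Y$, one level of the memory at a time. This takes $\lceil2^a/B\rceil\operatorname{poly}(h)$ rounds.

Since $a\le d+j$,
$$\min\{2^d,2^a/B\}\le F^{\omega'}(2^h,2^j)\min\{1,2^j/B\}\le F^{\omega'}(2^h,B)\le F^{\omega'}(n,B).$$
The middle inequality is (A1) when $B\le2^j$, and (A2) when $B\ge2^j$.

By (A4), this cost is within the claimed bound, except possibly when the algorithm is randomized and $\omega'=\rm det$. In that case the source instead tests $3\lceil\log n\rceil$ random strings for being a witness. It fails with probability at most $n^{-3}$. Thus all sources succeed with probability at least $1-n^{-2}$.

*Writing the computation.* The source simulates the machine internally with these guesses, using the shapes of sheet 1, up to acceptance or the final comparison. This requires fetching only $\operatorname{polylog} n$ shapes. Let $U$ be the set of visited addresses. It is prefix-closed and has polylogarithmic size.

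Put $U_t=U$ if the state before step $t$ is not offline. Otherwise let $U_t$ be the tape part of $U$. Then $U_{t+1}\subseteq U_t$, and both heads are in $U_t$ before step $t$.

A token now travels along $\rho_1,\rho_2,\dots$. It carries $U$, the guesses with $g=0$, and the current configuration. At $\rho_t$ it inspects the nodes with addresses in $U_t$. It makes these nodes active, gives them their current work symbols, and marks the paths to the two heads. There are two cases.

- If one of these nodes is faulty, the token assigns the abort instruction of the current state, marks the path to that node with $\mu_3$, and stops.
- Otherwise it assigns the instruction of step $t$. Unless that instruction accepts, it moves to $\rho_{t+1}$.

All remaining marks are none. By $(*)$, until an abort occurs the required nodes exist and have the same shapes as in sheet 1. So the computation agrees with the internal simulation, and only the final comparison can fail. If it fails, the token returns and repeats the pass with $g=1$. It reaches the same comparison on the same sheet, and accepts.

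The resulting labels satisfy (L1)–(L6). For (L2), note that $U_t$ contains only tape addresses when the state is offline. For (L5), use $(*)$ and $U_{t+1}\subseteq U_t$.

Each sheet takes $\operatorname{polylog} n$ rounds. If $h<h_0$, only $O(1)$ sheets are used. Otherwise at most $Q=P(L+1)$ are used, and (A3), (A4) and (A1) give
$$L\le F^{\rm det}(2^h,2^h)=F^{\rm det}(2^h,\infty)=F^\omega(2^h,\infty)\le F^\omega(n,B).$$
This proves the lemma for finite $B$. The case $B=\infty$ follows from the case $B=n$. ∎

## 8 Lower Bound

For large $h$, let $G_h$ be the following graph with $Q$ sheets.

- Every sheet has a tape of $P$ cells besides the root.
- In sheets $1,\dots,P$, the memory is a complete binary tree of depth $h$. In the later sheets it is a complete binary tree of depth 1.
- Nodes with the same address in consecutive sheets are joined by a next pointer and have the same data bit.

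There are no other nodes or edges. The graph is connected, has maximum degree 5, and has a single source. Since $L\le2^h$, it has $2^h\operatorname{poly}(h)$ nodes.

**Lemma 11.** *In every solution of $\Pi$ on $G_h$, the instructions at $\rho_1,\rho_2,\dots$, up to the first accepting one, form a computation of the machine that accepts in the final comparison of item 5.*

*Proof.* We show the following by induction on $t$, up to the first accepting instruction. The root $\rho_t$ is active, and the instructions on the earlier sheets form a legal computation. The active nodes of sheet $t$ carry the state and work symbols of the resulting configuration. For $i=1,2$, the position of head $i$ is the unique node of the sheet with $\mu_i=\text{here}$.

By (L1), all active nodes of a sheet have the same instruction. By (L2), a sheet with an active root contains a node with $\mu_i=\text{here}$ for $i=1,2$. The case $t=1$ now follows from (L1) and (L4).

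Assume the claim for $t$. Then $t<Q$, by the bound on the running time. The only faulty nodes before sheet $Q$ are the non-root memory nodes of sheet $P$. If $t=P$, the state is offline, so (L2) forces the $\mu_3$-path of an abort to stay on the tape. Hence the instruction of sheet $t$ is not an abort.

By (L3), this instruction is applicable to the current configuration. If it does not accept, (L6) and (L5) give the claim for $t+1$.

The computation is finite, so it must accept. It cannot accept early, because $h\ge h_0$, the tape is long enough, and the memory is complete until the machine is offline. ∎

**Lemma 12.** *Suppose that an algorithm solves $\Pi$ on $G_h$, for all choices of data and beacon bits, in $r\ge1$ rounds with bandwidth $B$. Let $\omega=\rm det$ if it is deterministic, and $\omega=\rm rand$ if it uses shared randomness and has error at most $1/3$. Then $r\ge F^\omega(2^h,B)/\operatorname{poly}(h)$.*

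*Proof.* Fix the identifiers, and put $F=F^\omega(2^h,B)$.

*Distance.* Give the roots $\rho_t$ with $t\ge L$ a common beacon bit $g^*$, and set all other beacon bits to 0. The final comparison takes place at one of these roots. By Lemma 11, the bit $g$ in the output of the source must equal $g^*$.

These roots are at distance at least $L-1$ from the source. If $r<L-1$, the output of the source is independent of $g^*$, and the error is at least $1/2$ for one value of $g^*$. Therefore
$$r\ge\max\{1,L-1\}\ge L/2\ge F^\omega(2^h,\infty)/8.$$
This proves the lemma when $F=F^\omega(2^h,\infty)$, and in particular when $B=\infty$.

*Congestion.* Otherwise (A3) gives $FB\le2^h$. So $j=\lceil\log B\rceil$ is at most $h$. Write $\omega$ and $j$ in the memory, and let $a,d$ be the values that the machine computes from them. By (A2), $F^\omega(2^h,2^j)\ge F/2$. Hence
$$2^d\ge F/8,\qquad 2^a\ge\frac{\min\{2^{d+j},2^h\}}{2h^{c_2}}\ge\frac{FB}{16h^{c_2}}. \tag{3}$$
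If $a<1$, then $F\le16h^{c_2}$ and there is nothing to prove.

Otherwise, let Alice and Bob hold an input $(X,Y)$ of the lift of $Seq^\omega(h,a,d)$. They place it in the memory as in item 4, and set all unused bits to 0. Bob simulates the nodes of sheets $1,\dots,P$ whose address begins with right. Alice simulates all other nodes. Each player knows the inputs of the nodes that he or she simulates.

The cut has $P+1$ edges: one at each of the first $P$ roots, and one between sheets $P$ and $P+1$. A round of the algorithm can therefore be simulated with two messages of $(P+1)B$ bits each.

At the end Alice knows the instructions at all roots. If the labeling is correct, then by Lemma 11 they determine a solution that passed the verification in item 4. She sends this solution to Bob, or a default string if the instructions do not yield one.

The protocol has at most $3r$ rounds and $rB\operatorname{poly}(h)$ bits. By Lemma 9,
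$$3r\ge2^{d-1}\qquad\text{or}\qquad rB\operatorname{poly}(h)\ge2^a/h^{c_1}.$$
In both cases (3) gives $r\ge F/\operatorname{poly}(h)$. ∎

*Proof of Theorem 2.* The upper bound is Lemma 10. For the lower bound, choose a constant $c_3$ such that $G_h$ has at most $2^hh^{c_3}$ nodes for all large $h$. Let $h$ be the largest integer with $2^hh^{c_3}\le n$. Then $2^h\ge n/\operatorname{polylog} n$, and the claim follows from Lemma 12 and (A1). ∎

*Proof of Corollary 3.* Extend each profile by $\tau(\beta)=\tau(1)$ for $\beta>1$, and put $F(n,B)=n^{\tau(\log B/\log n)}$. With real variables $h=\log n$ and $j=\log B$, we have $\log F=h\,\tau(j/h)$.

This function is continuous and piecewise linear. Its derivative in $j$ lies in $[-1,0]$. Its derivative in $h$ is $\tau(\beta)-\beta\tau'(\beta)\in[0,2]$, where $\beta=j/h$. This gives (A1) and (A2). It also shows that dividing $n$ by a polylogarithmic factor changes $F$ by only a polylogarithmic factor.

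Conditions (A3) and (A4) follow from the assumptions on the profiles. The choice $f(h,j)=\lfloor h\,\tau(j/h)\rfloor$ shows constructibility. Theorem 2 now applies. ∎

## 9 Conclusion

At the polynomial scale, local checkability does not restrict efficiently computable tradeoffs between bandwidth and rounds beyond (A1)–(A4). In particular, the CONGEST and LOCAL complexities of an LCL do not in general determine its complexity at intermediate bandwidths.

The problems constructed here are artificial, and our bounds ignore polylogarithmic factors. It would be interesting to find a natural problem with a polynomially long plateau. Another question is which tradeoffs occur within the polylogarithmic range.
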